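# Are the Gaps Enough? Nearly Optimal Sampling for Pure Exploration Modulo a Subspace

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Gupta, Li, Qiao and Wang (COLT 2017) bound the cost of finding the best set in a combinatorial bandit from below by a convex program $\mathsf{Low}$. The program sees only the gaps between feasible sets. On their hard instances they attain it, up to logarithmic factors, with algorithms that are told all $n$ arm means. We ask whether it is enough to be told the gaps.

It is enough for matroids, bipartite matchings and paths in acyclic networks, because electrical flows are localized. It is not enough in general. The worst-case overhead over $\mathsf{Low}$ for a family $\mathcal F$ is $\min\{\sqrt n,\ln|\mathcal F|\}$, up to powers of $\ln n$.

Both results come from a more general problem: test whether the mean profile lies in a given linear subspace or is far from it. For every subspace and every Euclidean notion of distance, we determine the sample complexity at constant confidence up to logarithmic factors. It is the value of a new convex program, obtained from the dual of $\mathsf{Low}$ by replacing a trace with a Frobenius norm. The lower bound holds for all adaptive algorithms, and the algorithm that nearly matches it is non-adaptive.

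## 1 Introduction

In pure exploration, a learner draws samples from $n\ge2$ arms until it can answer a question about their means. Throughout, arm $i$ is Gaussian with unit variance and unknown mean $\mu_i$. An algorithm is *$\delta$-correct* if it answers correctly with probability at least $1-\delta$ on every instance. We always take $\delta\in(0,0.1)$.

**Definition 1.1 (Best-Set).** An instance $\mathcal C=(\mu,\mathcal F)$ consists of the arms and a known family $\mathcal F$ of at least two subsets of $[n]$. The task is to output the set $O\in\mathcal F$, assumed unique, that maximizes $\mu(A)=\sum_{i\in A}\mu_i$. The *gap* of $A$ is $\mathrm{gap}(A)=\mu(O)-\mu(A)$.

Chen et al. (2017) proved that every $\delta$-correct algorithm takes $\Omega(\mathsf{Low}(\mathcal C)\ln\delta^{-1})$ samples in expectation, where
$$\mathsf{Low}(\mathcal C)=\inf\Big\{\sum_i\tau_i\ :\ \tau>0,\ \sum_{i\in O\triangle A}\frac1{\tau_i}\le \mathrm{gap}(A)^2\ \ \forall A\in\mathcal F\Big\}.\tag{1}$$
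Their Theorem 1.9 gives a collection of instances on which any one algorithm must sometimes lose a factor $\ln|\mathcal F|$. Yet each of these instances has its own $\delta$-correct algorithm that nearly attains (1). That algorithm has the whole vector $\mu$ built in, whereas (1) depends only on the gaps. This suggests the following benchmark.

**Definition 1.2 (Known-gap complexity).** Let
$$W(\mathcal F)=\{w\in\mathbb R^n: w(A)\text{ is the same for all }A\in\mathcal F\}.$$
The profiles with the same gaps as $\mu$ form the affine space $\mu+W(\mathcal F)$. Let $T_\delta(\mathcal C)$ be the infimum, over $\delta$-correct algorithms, of the worst expected number of samples on these profiles.

Thus the algorithm may be tailored to the best set and to every gap, but it must remain correct when that information is wrong. Here are three examples of $W(\mathcal F)$, verified in Section 6.

1. (Matroids) For bases, one may add a constant to all elements of a connected component.
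2. (Paths) For $s$-$t$ paths in an acyclic network, one may add the differences of any vertex potential.
3. (Matchings) For perfect matchings between workers and jobs, one may add a constant for each worker and for each job.

**Remark 1.3.** Call an algorithm *shift-invariant* if adding $w_i$ to all samples of each arm $i$, for $w\in W(\mathcal F)$, changes none of its decisions. Examples are NaiveGapElim of Chen et al. and Peace of Katz-Samuels et al. (2020). For every such algorithm, $T_\delta(\mathcal C)$ is a lower bound on the instance $\mathcal C$ itself.

The tailored algorithms of Chen et al. rest on their Theorem C.2, which distinguishes $\mu=0$ from $\|\mu\|\ge r$ with $\tilde O(n/r^2)$ samples. When only the gaps are known, the point $0$ becomes a subspace. This gives the following case of their General-Samp problem.

**Definition 1.4 (Subspace-Test).** Given a matrix $Q\succeq0$ with positive diagonal and kernel $W$, decide whether $\mu\in W$ or $\mu^\top Q\mu\ge1$, under the promise that one of the two holds. Let $T_\delta(Q)$ be the infimum, over $\delta$-correct algorithms, of the worst expected number of samples on $W$.

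An arm with $Q_{ii}=0$ would be irrelevant, so the condition on the diagonal loses nothing. When $r^2Q$ is a projector, the task is to test the fit of the linear model $W$ against all profiles at distance at least $r$.

### 1.1 Our Results

#### 1.1.1 A Convex Program for Subspace-Test

For an allocation $\tau\in\mathbb R^n_{\ge0}$, write $|\tau|=\sum_i\tau_i$, and define $J_\tau\succeq0$ by
$$x^\top J_\tau x=\min_{w\in W}\sum_i\tau_i(x_i-w_i)^2 .$$
Let $\mathcal P$ be the probability simplex on $[n]$. At any $\mu\in W$, the lower bound program of Chen et al. has value $\mathsf{Low}(Q)=\min\{|\tau|:\operatorname{diag}\tau\succeq Q\}$. By Lemma 2.1,
$$\mathsf{Low}(Q)=\sup\big\{\operatorname{tr}(Q\Sigma):\ \Sigma\succeq0,\ \operatorname{tr}(J_\lambda^{1/2}\Sigma J_\lambda^{1/2})\le1\ \ \forall\lambda\in\mathcal P\big\}.\tag{2}$$
Our program uses the Frobenius norm in the constraint:
$$\mathsf{Low}_2(Q)=\sup\big\{\operatorname{tr}(Q\Sigma):\ \Sigma\succeq0,\ \|J_\lambda^{1/2}\Sigma J_\lambda^{1/2}\|_F\le1\ \ \forall\lambda\in\mathcal P\big\}.\tag{3}$$

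**Theorem 1.5.** *For every $Q$:*

*(i) $T_\delta(Q)=\Omega\big(\mathsf{Low}_2(Q)/\ln^{3/2}n+n\big)$.*

*(ii) A randomized non-adaptive $\delta$-correct algorithm takes $O\big((\mathsf{Low}_2(Q)\ln^2n+n)\ln\delta^{-1}\big)$ samples in expectation.*

**Comparison with the earlier lower bound.** Call $W$ *graphic* if the arms are the edges of a directed multigraph, with loops allowed, and $W$ consists of all vectors of potential differences $w_{(u,v)}=\phi(v)-\phi(u)$.

**Theorem 1.6.** *Let $d=\dim W$.*

*(i) $\mathsf{Low}(Q)\le\mathsf{Low}_2(Q)\le O\big(\sqrt{\min\{d+1,\,n-d\}}\big)\cdot\mathsf{Low}(Q)$.*

*(ii) If $W$ is graphic, then $\mathsf{Low}_2(Q)=O(\ln^2n)\cdot\mathsf{Low}(Q)$.*

For example, take any graph with $n$ edges and any $r\le1$. Then $\tilde O(n/r^2)$ samples decide whether the edge means are differences of vertex scores or are at distance at least $r$ from all such vectors. The classical $\chi^2$ test with uniform sampling needs order $n^{3/2}/r^2$ samples when $n-d=\Omega(n)$.

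#### 1.1.2 Positive Result: The Gaps Suffice on Networks

**Theorem 1.7.** *Let $\mathcal C$ be a Best-Set instance and let $d=\dim W(\mathcal F)$. Then*
$$T_\delta(\mathcal C)=O\big((\gamma\cdot\mathsf{Low}(\mathcal C)\ln^2n+n)\ln\delta^{-1}\big)$$
*holds with $\gamma=\min\{\sqrt{d+1},\sqrt{n-d},\ln|\mathcal F|\}$. It also holds with $\gamma=\ln^2n$ if $\mathcal F$ consists of the bases or independent sets of a matroid, the $s$-$t$ paths of a directed acyclic graph, or the perfect matchings of a bipartite graph.*

#### 1.1.3 Negative Result: The Gaps Do Not Suffice in General

**Theorem 1.8.** *Let $n$ be sufficiently large, and let $m$ be an integer with $n^6\le m\le e^{\sqrt n}$. There is a family $\mathcal F$ of at most $m+1$ subsets of $[n]$ such that, for every $\Delta>0$, some instance $\mathcal C=(\mu,\mathcal F)$ has $\mathsf{Low}(\mathcal C)=\Theta(\Delta^{-2})$ and*
$$T_\delta(\mathcal C)=\Omega\big(\mathsf{Low}(\mathcal C)\cdot\ln m/\ln^{7/2}n\big).$$

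The $\ln|\mathcal F|$ lower bound of Chen et al. comes from not knowing which set is best. Theorem 1.8 shows that the factor can survive knowledge of the best set and of all gaps, as long as $\ln|\mathcal F|\le\sqrt n$. Theorem 1.7 shows that it stops growing at that point, up to logarithms.

**Remark 1.9.** The instance-by-instance characterization is for Subspace-Test. For Best-Set we settle the worst case and the families listed in Theorem 1.7. We do not determine the exact logarithmic factors or the exact dependence on $\delta$.

### 1.2 Our Techniques

#### 1.2.1 Overview of the Lower Bound

Draw the alternative from $N(0,\Sigma)$. For a fixed allocation $\tau$, the divergence from the null is at most of order $\|J_\tau^{1/2}\Sigma J_\tau^{1/2}\|_F^2$. An adaptive algorithm might do better by repeatedly steering its samples toward its current guess of the alternative. We bound this gain by the norm of a single martingale in the quotient space $\ell_p/W$, with $p\approx\ln n$. We then decouple the martingale from the sampling decisions, using the argument of Garling (1986) for spaces with unconditional martingale differences. After decoupling, only Frobenius norms remain.

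#### 1.2.2 Overview of the Algorithm

Duality turns (3) into a list of at most $n^2$ weighted $\chi^2$ tests, which together detect every alternative. The signal may be concentrated on one test or spread over many. We therefore give the tests heavy-tailed random budgets. This is the multi-scale idea of Chen et al.'s Theorem C.2, a form of Levin's work investment strategy.

#### 1.2.3 Other Technical Highlights

On a graph, one can compare each edge with its prediction from the electrical flow between its endpoints. The cost of this comparison is a squared $\ell_1$ norm. The sum of these costs is controlled by the localization theorem of Schild, Rao and Srivastava (2018).

For Theorem 1.8, we make all feasible sets satisfy the same random linear equations, so that no small group of arms is informative. This parallels the hard-to-test codes of Ben-Sasson, Harsha and Raskhodnikova (2005). We then thin the family by a soft-covering argument in the style of Wyner (1975).

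### 1.3 Other Related Work

For best-arm identification, the usual benchmark knows the means up to a permutation (Chen, Li and Qiao, 2017). The gap-entropy conjecture about that benchmark was recently resolved by Aronow, Kallus and Lopatto (2026) and by Yao, Zhao and Zhou (2026). We replace permutations by the translations that preserve the problem.

Katz-Samuels et al. (2020) replace $\ln|\mathcal F|$ by a Gaussian width in the upper bound. Their corresponding lower bound is for non-interactive maximum likelihood. Theorem 1.8 allows arbitrary sampling and decision rules.

Testing a linear model under a fixed design is classical, and so is the square-root dependence on dimension there; see Ingster and Suslina (2003). The quantity $x^\top J_\lambda x$ is the $T$-optimality criterion of Atkinson and Fedorov (1975). When any unit linear functional can be measured, Maiti, Xu and Jamieson (2026) estimate $\|\mu\|$ with a number of samples linear in the dimension. Meisami (2026) shows in that model that deterministic fixed designs lose the square root of the dimension, and that randomization removes this loss up to a logarithm. In our model the loss can persist against all algorithms, and (3) says when it does. For noiseless queries over finite fields, Ben-Sasson et al. (2005) showed that adaptivity does not help in testing linear properties.

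## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and the operator norm. With $D_\tau=\operatorname{diag}\tau$ and $P_\tau$ the orthogonal projector onto $(D_\tau^{1/2}W)^\perp$, we have
$$J_\tau=D_\tau^{1/2}P_\tau D_\tau^{1/2}.$$
Hence $J_{c\tau}=cJ_\tau$, $J_\tau\preceq D_\tau$, and $\operatorname{rank}J_\tau\le\min\{n-d,|\operatorname{supp}\tau|\}$. Since $Q$ vanishes on $W$, the inequality $D_\tau\succeq Q$ implies $J_\tau\succeq Q$.

For $\Sigma\succeq0$, let
$$\Phi_1(\Sigma)=\sup_{\lambda\in\mathcal P}\operatorname{tr}(J_\lambda\Sigma),\qquad \Phi_2(\Sigma)=\sup_{\lambda\in\mathcal P}\|\Sigma^{1/2}J_\lambda\Sigma^{1/2}\|_F .$$
Because $\|XX^\top\|_F=\|X^\top X\|_F$, the constraints in (2) and (3) read $\Phi_1(\Sigma)\le1$ and $\Phi_2(\Sigma)\le1$.

**Lemma 2.1.** *Identity (2) holds, and $\mathsf{Low}(Q)\le\mathsf{Low}_2(Q)\le\sqrt{n-d}\cdot\mathsf{Low}(Q)$.*

*Proof.* If $D_\tau\succeq Q$, then $\operatorname{tr}(Q\Sigma)\le\operatorname{tr}(J_\tau\Sigma)\le|\tau|\Phi_1(\Sigma)$. Conversely, semidefinite duality gives $\Sigma\succeq0$ with unit diagonal and $\operatorname{tr}(Q\Sigma)=\mathsf{Low}(Q)$. This matrix has $\Phi_1(\Sigma)\le1$ because $J_\lambda\preceq D_\lambda$. Finally, the rank bound gives $\Phi_2\le\Phi_1\le\sqrt{n-d}\,\Phi_2$. ∎

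The next lemma picks a good representative of a Gaussian vector modulo $W$. Let $Z$ be an $n\times d$ matrix whose columns form a basis of $W$. We write $X_i$ for row $i$ of a matrix $X$, viewed as a column vector.

**Lemma 2.2.** *For every $C\succeq0$ there are a matrix $R=C^{1/2}-ZL^*$ and a vector $\lambda^*\in\mathcal P$ with the following properties. For all $i$, $\|R_i\|^2\le\Phi_1(C)$, with equality on the support of $\lambda^*$. Moreover, $\sum_i\lambda_i^*Z_iR_i^\top=0$.*

*Proof.* Let $f(L,\lambda)=\sum_i\lambda_i\|(C^{1/2}-ZL)_i\|^2$. Minimizing column by column gives $\min_Lf(L,\lambda)=\operatorname{tr}(J_\lambda C)$. The function $f$ is convex in $L$ and linear in $\lambda$, and $\mathcal P$ is compact. By the minimax theorem,
$$\min_L\max_\lambda f=\max_\lambda\min_Lf=\Phi_1(C).$$
The outer minimum is attained by coercivity, and the outer maximum by upper semicontinuity. The claims are the optimality conditions at the resulting saddle point. ∎

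**Tail bounds for quadratic forms** (Laurent and Massart, 2000, Lemma 1). Let $g\sim N(0,I)$, $M\succeq0$, $\|M\|_F\le1$ and $\ell\ge1$. Then
$$\Pr[g^\top Mg-\operatorname{tr}M>4\ell]\le e^{-\ell},\qquad \Pr[g^\top Mg-\operatorname{tr}M<-2\ell]\le e^{-\ell}.\tag{4}$$

**Martingale transforms** (Burkholder, 1984). Let $p\ge2$, let $d_0,d_1,\dots$ be the initial value and the differences of a finite real martingale, and let $\epsilon_k\in[-1,1]$. Then
$$\mathbb E\Big|\sum_k\epsilon_kd_k\Big|^p\le(p-1)^p\,\mathbb E\Big|\sum_kd_k\Big|^p.\tag{5}$$

## 3 Instance Lower Bound

Let $p=2\lceil\ln n\rceil$ and $\|v\|_W=\min_{w\in W}\|v-w\|_p$. Since $\|\cdot\|_\infty\le\|\cdot\|_p$,
$$v^\top J_\tau v\le|\tau|\cdot\|v\|_W^2.\tag{6}$$

### 3.1 Decoupling

**Lemma 3.1.** *Let $\xi_1,\dots,\xi_T$ be independent standard Gaussians. Let $v_t\in\mathbb R^n$ be a bounded function of $\xi_1,\dots,\xi_{t-1}$, and suppose that $\Phi_1(\sum_tv_tv_t^\top)\le\alpha$ always. Then*
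$$\mathbb E\Big\|\sum_tv_t\xi_t\Big\|_W^2\le e\,p^3\alpha .$$

*Proof.* Let $\xi'$ be an independent copy of $\xi$. Put $V=\sum_tv_t\xi_t$ and $V'=\sum_tv_t\xi'_t$.

Given $\xi$, the vector $V'$ is centered Gaussian with covariance $C=\sum_tv_tv_t^\top$. By Lemma 2.2, it has the same law modulo $W$ as $Rg$, whose coordinates have variance at most $\alpha$. Therefore
$$\mathbb E\|V'\|_W^p\le n(p\alpha)^{p/2}.\tag{7}$$

The variables $\xi_1+\xi_1',\ \xi_1-\xi_1',\ \xi_2+\xi_2',\ \xi_2-\xi_2',\dots$ are independent. Let $\mathcal G_k$ be generated by the first $k$ of them, and define
$$\mathcal Tf=\sum_{k=1}^{2T}(-1)^{k+1}\big(\mathbb E[f\mid\mathcal G_k]-\mathbb E[f\mid\mathcal G_{k-1}]\big).$$
The martingale differences of $V'$ at steps $2t-1$ and $2t$ are $v_t(\xi_t+\xi_t')/2$ and $-v_t(\xi_t-\xi_t')/2$. Hence $\mathcal TV'=V$.

Let $w'$ be the point of $W$ nearest to $V'$ in $\ell_p$. Conditional expectations of $w'$ take values in $W$, so $\mathcal Tw'\in W$. Applying (5) to each coordinate gives
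$$\mathbb E\|V\|_W^p\le\mathbb E\|\mathcal T(V'-w')\|_p^p\le(p-1)^p\,\mathbb E\|V'\|_W^p.$$
Combine this with (7), Jensen's inequality and $n^{2/p}\le e$. ∎

### 3.2 Adaptive Sampling against a Gaussian Alternative

For $b\in\mathbb R^n$ and $B\succeq0$, let $\Lambda_{b,B}(g)=\exp(b^\top g-\frac12g^\top Bg)$. Its mean $\bar\Lambda_{b,B}$ over $g\sim N(0,I)$ satisfies
$$2\ln\bar\Lambda_{b,B}=b^\top(I+B)^{-1}b-\ln\det(I+B).\tag{8}$$

Fix a subspace $W$, a matrix $\Sigma\succeq0$, and an algorithm that takes exactly $T$ samples. Draw $w\sim N(0,s^2\Pi_W)$, where $\Pi_W$ is the projector onto $W$. Let $\mathbb P_g$ be the law of the transcript, including the random seed, when the mean profile is $w+\Sigma^{1/2}g$. Let $\bar{\mathbb P}$ be the average of $\mathbb P_g$ over $g\sim N(0,I)$. Below, $o(1)$ refers to $s\to\infty$ with everything else fixed.

**Lemma 3.2.** *There are functions $b$ and $B\succeq0$ of the transcript such that:*

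*(a) $d\mathbb P_g/d\mathbb P_0=\Lambda_{b,B}(g)$ and $\mathbb E_0\|b\|^2=\mathbb E_0\operatorname{tr}B$. On every transcript, $\operatorname{tr}B\le T\Phi_1(\Sigma)+o(1)$.*

*(b) The total variation distance between $\mathbb P_0$ and $\bar{\mathbb P}$ is at most $p^{3/2}\,T\,\Phi_2(\Sigma)+o(1)$.*

*Proof.* All our estimates are uniform in the seed, so we may assume that the algorithm is deterministic. Let $y\in\mathbb R^T$ be the samples. Let $E=E(y)$ be the $T\times n$ matrix whose row $t$ indicates the arm $i_t$ pulled at time $t$.

**The likelihood ratio.** Write $x=\Sigma^{1/2}g$. Given $w$, the density of $y$ is $\prod_t\varphi(y_t-(w+x)_{i_t})$, where $\varphi$ is the standard normal density. Integrating over $w$ with $y$ fixed gives the $N(Ex,\Gamma)$ density at $y$, where $\Gamma=I+s^2E\Pi_WE^\top$.

Let $\Gamma=LL^\top$ be the Cholesky factorization. Put $\xi=L^{-1}y$ and $a_t=(L^{-1}E)_t$. Row $t$ of $L^{-1}$ depends only on $i_1,\dots,i_t$, so it is determined by $y_1,\dots,y_{t-1}$. Under $\mathbb P_0$ the density of $y$ is $\prod_tL_{tt}^{-1}\varphi(\xi_t)$. Hence the $\xi_t$ are independent standard Gaussians under $\mathbb P_0$, and $a_t$ is a function of $\xi_1,\dots,\xi_{t-1}$.

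Set
$$h=\sum_ta_t\xi_t,\qquad J=\sum_ta_ta_t^\top=E^\top\Gamma^{-1}E,\qquad b=\Sigma^{1/2}h,\qquad B=\Sigma^{1/2}J\Sigma^{1/2}.$$
The ratio of the two densities is $\exp(h^\top x-\frac12x^\top Jx)=\Lambda_{b,B}(g)$. Orthogonality of martingale differences gives $\mathbb E_0\|b\|^2=\mathbb E_0\operatorname{tr}B$ and $\mathbb E_0\|h\|^2=\mathbb E_0\operatorname{tr}J\le T$.

Let $N$ be the vector of sample counts. The ridge regression identity states that
$$v^\top Jv=\min_{u\in W}\Big[\sum_iN_i(v_i-u_i)^2+s^{-2}\|u\|^2\Big].$$
This tends to $v^\top J_Nv$ as $s\to\infty$. There are finitely many possible $N$, so uniformly over transcripts,
$$J\preceq J_N+o(1)I.\tag{9}$$
Since $|N|=T$, part (a) follows.

**The divergence.** In (8), use $\ln\det(I+B)\le\operatorname{tr}B$ and $(I+B)^{-1}\succeq I-B$. The first-order terms cancel in expectation:
$$2\,\mathrm{KL}(\mathbb P_0\|\bar{\mathbb P})\le\mathbb E_0\big[\operatorname{tr}B-\|b\|^2+b^\top Bb\big]=\mathbb E_0\big[(\Sigma h)^\top J(\Sigma h)\big].$$
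By (9) and (6), the right-hand side is at most $T\,\mathbb E_0\|\Sigma h\|_W^2+o(1)$.

Apply Lemma 3.1 with $v_t=\Sigma a_t$, so that $\sum_tv_tv_t^\top=\Sigma J\Sigma$. For each $\lambda\in\mathcal P$, Cauchy–Schwarz gives
$$\operatorname{tr}(J_\lambda\Sigma J_N\Sigma)\le\|\Sigma^{1/2}J_\lambda\Sigma^{1/2}\|_F\,\|\Sigma^{1/2}J_N\Sigma^{1/2}\|_F\le T\Phi_2(\Sigma)^2.$$
By (9), we may therefore take $\alpha=T\Phi_2(\Sigma)^2+o(1)$. We obtain
$$2\,\mathrm{KL}(\mathbb P_0\|\bar{\mathbb P})\le e\,p^3T^2\Phi_2(\Sigma)^2+o(1).$$
Pinsker's inequality gives (b). ∎

### 3.3 Lower Bound for Subspace-Test

**Theorem 1.5(i)** (restated). *$T_\delta(Q)=\Omega(\mathsf{Low}_2(Q)/\ln^{3/2}n+n)$.*

*Proof.* Consider a $\delta$-correct algorithm whose expected cost is at most $T_0$ everywhere on $W$. Say that it *accepts* if it answers "$\mu\in W$".

The probability of accepting without pulling arm $i$ is the same at $\mu=0$ and at the alternative $e_i/\sqrt{Q_{ii}}$. It is therefore at most $0.1$. At $\mu=0$ each arm is thus pulled with probability at least $0.8$, and $T_0\ge0.8n$.

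Next choose $\Sigma$ with $\operatorname{tr}(Q\Sigma)=10$ and $\Phi_2(\Sigma)\le20/\mathsf{Low}_2(Q)$. For $x\sim N(0,\Sigma)$,
$$\Pr[x^\top Qx<1]\le\sqrt e\;\mathbb E\,e^{-x^\top Qx/2}=\sqrt{\frac e{\det(I+\Sigma^{1/2}Q\Sigma^{1/2})}}\le\sqrt{\frac e{11}}<\frac12 .$$
Truncate or pad the algorithm to $T=\lfloor10T_0\rfloor$ samples. Let $\mathcal E$ be the event that it has accepted by then. Markov's inequality gives $\mathbb P_0(\mathcal E)\ge0.8$, while $\bar{\mathbb P}(\mathcal E)\le0.5+0.1$. Letting $s\to\infty$ in Lemma 3.2(b) yields
$$0.2\le p^{3/2}\cdot10T_0\cdot20/\mathsf{Low}_2(Q).\qquad∎$$

## 4 Nearly Optimal Algorithm for Subspace-Test

### 4.1 Algorithm

A *check* is a pair $(\lambda,M)$ with $\lambda\in\mathcal P$, $M=P_\lambda MP_\lambda\succeq0$ and $\|M\|_F\le1$. Its *form* is $K=D_\lambda^{1/2}MD_\lambda^{1/2}$, which vanishes on $W$.

**Lemma 4.1.** *There are checks $(\lambda^j,M_j)$ with forms $K_j$, and weights $c_j\ge0$, for $j=1,\dots,n^2$, such that*
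$$\sum_jc_jK_j\succeq Q\qquad\text{and}\qquad\sum_jc_j\le2\,\mathsf{Low}_2(Q).$$

*Proof.* Fix $\lambda$ and $\Sigma\succeq0$. The maximum of $\operatorname{tr}(K\Sigma)$ over admissible $M$ is
$$\|P_\lambda D_\lambda^{1/2}\Sigma D_\lambda^{1/2}P_\lambda\|_F=\|\Sigma^{1/2}J_\lambda\Sigma^{1/2}\|_F.$$
Let $\mathcal K$ be the convex hull of all forms. Let $\mathcal S$ be the set of $\Sigma\succeq0$ with range in $W^\perp$ and $\operatorname{tr}(Q\Sigma)=1$. This set is convex and compact, so
$$\sup_{K\in\mathcal K}\min_{\Sigma\in\mathcal S}\operatorname{tr}(K\Sigma)=\min_{\Sigma\in\mathcal S}\Phi_2(\Sigma)\ge1/\mathsf{Low}_2(Q).$$
Considering rank-one $\Sigma$, we see that some $K\in\mathcal K$ satisfies $2\,\mathsf{Low}_2(Q)\,x^\top Kx\ge x^\top Qx$ on $W^\perp$. Both matrices vanish on $W$, so the inequality holds everywhere. By Carathéodory's theorem, $K$ is a convex combination of at most $n(n+1)/2+1\le n^2$ forms. ∎

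**Algorithm RandomChecks.** Let $\ell=\ln(100n^2)$.

1. For each $j$, draw $U_j$ independently and uniformly from $(0,1)$. Set $t_j=100\,\ell\,c_j/\max\{U_j,n^{-2}\}$.
2. Pull arm $i$ exactly $N_i=1+\lfloor\sum_jt_j\lambda_i^j\rfloor$ times, and let $\hat\mu_i$ be its empirical mean.
3. For each $j$, define $y^j\in\mathbb R^n$ by $y_i^j=(t_j\lambda_i^j)^{1/2}\hat\mu_i+\zeta_i^j$. Here the $\zeta_i^j\sim N(0,1-t_j\lambda_i^j/N_i)$ are independent.
4. Accept if $(y^j)^\top M_jy^j-\operatorname{tr}M_j\le4\ell$ for all $j$. Otherwise reject.

### 4.2 Correctness

**Lemma 4.2.** *RandomChecks errs with probability at most $0.06$.*

*Proof.* Condition on all the $U_j$, and fix $j$. Then $y^j=u+g$, where $u=t_j^{1/2}D_{\lambda^j}^{1/2}\mu$ and $g\sim N(0,I)$. The statistic in step 4 equals
$$S_j+2(M_ju)^\top g+(g^\top M_jg-\operatorname{tr}M_j),\qquad\text{where } S_j=t_j\,\mu^\top K_j\mu.$$

If $\mu\in W$, the first two terms vanish. By (4) and a union bound, the algorithm rejects with probability at most $0.01$.

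Now suppose $\mu^\top Q\mu\ge1$. Since $M_j\preceq I$, we have $\|M_ju\|^2\le S_j$. With probability at least $1-2e^{-\ell}$, the statistic is therefore at least $S_j-2\sqrt{2\ell S_j}-2\ell$. This exceeds $4\ell$ whenever $S_j\ge25\ell$.

It remains to find such an index. Put $\theta_j=c_j\mu^\top K_j\mu$, so that $\sum_j\theta_j\ge1$. The condition $S_j\ge25\ell$ is equivalent to $\max\{U_j,n^{-2}\}\le4\theta_j$. The $\theta_j$ with $4\theta_j\ge n^{-2}$ sum to at least $3/4$. The probability that none of these indices satisfies the condition is
$$\prod_{j:\,4\theta_j\ge n^{-2}}\max\{0,1-4\theta_j\}\le e^{-3}.$$
The total error is at most $e^{-3}+2e^{-\ell}<0.06$. ∎

### 4.3 Sample Complexity

*Proof of Theorem 1.5(ii).* We have $\mathbb E[1/\max\{U_j,n^{-2}\}]=1+2\ln n$. One run thus takes at most
$$n+200\,\ell\,(1+2\ln n)\,\mathsf{Low}_2(Q)$$
samples in expectation. The majority vote of $O(\ln\delta^{-1})$ independent runs is $\delta$-correct. ∎

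## 5 Comparison of the Two Programs

Lemma 2.1 proves Theorem 1.6(i) except for the bound in terms of $d+1$, which we defer to Appendix A. For part (ii) we use the following result.

**Localization of electrical flows.** Consider a graph on $N$ vertices with positive edge weights $\tau$, and let $W$ be its space of potential differences. Let $\Pi$ be the orthogonal projector onto $D_\tau^{1/2}W$, and let $\operatorname{abs}(\Pi)$ be its entrywise absolute value. Schild, Rao and Srivastava (2018, Theorem 1.5) proved that $\|\operatorname{abs}(\Pi)\|=O(\ln^2N)$. Gurel-Gurevich, Nachmias and Sachdeva (2026) improved this to $O(\ln N)$. We use the latter bound; the former would cost an additional factor $\ln^2n$.

The bound extends to multigraphs. Loops give zero rows, components give diagonal blocks, and merging parallel edges while adding their weights preserves the norm. After discarding isolated vertices, $N\le2n$.

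**Theorem 1.6(ii)** (restated). *If $W$ is graphic, then $\mathsf{Low}_2(Q)=O(\ln^2n)\cdot\mathsf{Low}(Q)$.*

*Proof.* Take a nonzero $a\perp W$, and let $\lambda_i=|a_i|/\|a\|_1$. For all $x$ and all $w\in W$,
$$(a^\top x)^2=\big(a^\top(x-w)\big)^2\le\|a\|_1^2\sum_i\lambda_i(x_i-w_i)^2.$$
Thus $aa^\top\preceq\|a\|_1^2J_\lambda$, and for every $\Sigma\succeq0$,
$$a^\top\Sigma a=\|\Sigma^{1/2}aa^\top\Sigma^{1/2}\|\le\|a\|_1^2\,\Phi_2(\Sigma).\tag{10}$$

Let $\tau$ attain $\mathsf{Low}(Q)$, so that $\tau_i\ge Q_{ii}>0$. Let $a_1,\dots,a_n$ be the columns of $D_\tau^{1/2}P_\tau$. They are orthogonal to $W$, and $\sum_ja_ja_j^\top=J_\tau\succeq Q$. By (10),
$$\operatorname{tr}(Q\Sigma)\le\sum_ja_j^\top\Sigma a_j\le\Phi_2(\Sigma)\sum_j\|a_j\|_1^2.$$
Let $\sqrt\tau$ be the entrywise square root of $\tau$. Since $P_\tau=I-\Pi$,
$$\sum_j\|a_j\|_1^2=\|\operatorname{abs}(P_\tau)\sqrt\tau\|^2\le\big(1+\|\operatorname{abs}(\Pi)\|\big)^2\,|\tau|=O(\ln^2n)\cdot\mathsf{Low}(Q).\qquad∎$$

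## 6 Algorithms for Best-Set with Known Gaps

*Proof of Theorem 1.7.* Delete the arms that lie in all feasible sets or in none. This preserves $\mathsf{Low}(\mathcal C)$ and increases neither $d$ nor $n-d$. If only one arm remains, then $|\mathcal F|=2$ and the second test below suffices. The infimum in (1) is now attained at some $\tau>0$. Write $W=W(\mathcal F)$.

**Two tests.** We need a test, with error at most $\delta$, that accepts profiles in $\mu+W$ and rejects profiles $\nu$ whose best set is some $A\ne O$.

For such a profile $\nu$, put $x=\nu-\mu$. For every $w\in W$ we have $(x-w)(A)-(x-w)(O)\ge\mathrm{gap}(A)$. Cauchy–Schwarz and (1) then give $\sum_i\tau_i(x_i-w_i)^2\ge1$.

So the first test subtracts $\mu$ from the samples and solves Subspace-Test for $Q=J_\tau$. This matrix has kernel $W$, has positive diagonal because no $e_i$ lies in $W$, and satisfies $\mathsf{Low}(Q)\le|\tau|=\mathsf{Low}(\mathcal C)$. Theorems 1.5(ii) and 1.6 give the claimed cost with $\gamma=\min\{\sqrt{d+1},\sqrt{n-d}\}$. They give it with $\gamma=\ln^2n$ when $W$ is graphic.

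The second test pulls arm $i$ exactly $\lceil8\tau_i\ln(|\mathcal F|/\delta)\rceil$ times. It accepts if $\hat\mu(O)-\hat\mu(A)\ge\mathrm{gap}(A)/2$ for all $A$. By (1), each of these differences deviates by $\mathrm{gap}(A)/2$ in a given direction with probability at most $\delta/|\mathcal F|$. This gives $\gamma=\ln|\mathcal F|$.

**Parallel simulation.** We convert a test into an algorithm by a simple form of the parallel simulation used by Chen et al. Run the test with error $\delta/2^{k+1}$ for $k=1,2,\dots$, and output $O$ as soon as a run accepts. Alternate its samples with those of any $\delta/2$-correct Best-Set algorithm, and return the first answer produced.

A union bound shows that the result is $\delta$-correct. On $\mu+W$, run $k$ is reached with probability at most $40^{1-k}$, and its expected cost is $O(k)$ times the claimed bound. Summing over $k$ gives that bound.

**The three families.** It remains to check that $W$ is graphic. Deleting an arm that lies in all feasible sets projects $W$ onto the other coordinates, and a projection of a graphic space is graphic. So we only assume that each arm lies in some feasible set.

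* *Paths.* Let $w\in W$. In an acyclic graph, any two $s$-$v$ paths extend to $s$-$t$ paths by a common suffix. They therefore have the same weight $\phi(v)$, and $w_{(u,v)}=\phi(v)-\phi(u)$. The converse follows by telescoping.
* *Matchings.* The convex hull of the perfect matchings is $\{y\ge0:\sum_{e\ni v}y_e=1\ \forall v\}$. It contains a strictly positive point, namely the average of all perfect matchings. Hence differences of matchings span $\{y:\sum_{e\ni v}y_e=0\ \forall v\}$. The orthogonal complement consists of the vectors $w_{uv}=\alpha_u+\beta_v$. These are the potential differences when all edges point from one side to the other.
* *Matroids.* For independent sets, $W=\{0\}$, which is realized by loops. Any two bases are connected by single exchanges. So for bases, $w\in W$ exactly when $w_i=w_j$ for every exchangeable pair $i,j$. This space is realized by disjoint bundles of parallel edges. ∎

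## Organization of the Appendix

Appendix A completes the proof of Theorem 1.6(i). Appendix B proves Theorem 1.8.

## Appendix A. Missing Proof in Section 5

We show that $\Phi_1(\Sigma)=O(\sqrt{d+1})\cdot\Phi_2(\Sigma)$ by finding a nearly optimal allocation with small support.

Let $\rho^2=\Phi_1(\Sigma)$, and take $R$ and $\lambda^*$ from Lemma 2.2 with $C=\Sigma$. The columns of $R-\Sigma^{1/2}$ lie in $W$. Hence, for every allocation $\tau$,
$$\operatorname{tr}(J_\tau\Sigma)=\min_L\sum_i\tau_i\|R_i-L^\top Z_i\|^2.\tag{11}$$
If $d=0$, a point mass on the support of $\lambda^*$ shows that $\Phi_2(\Sigma)\ge\rho^2$. Assume now that $d\ge1$.

By the theorem of Kiefer and Wolfowitz (1960), we may choose the basis $Z$ and a distribution $\pi$ so that $\sum_i\pi_iZ_iZ_i^\top=I$ and $\|Z_i\|^2\le d$ for all $i$, with equality on the support of $\pi$.

Batson, Spielman and Srivastava (2012, Theorem 3.1) show that any such decomposition of the identity can be reweighted to have at most $4d$ terms, with eigenvalues in $[1,9]$. This gives weights $\kappa\ge0$ on at most $4d$ arms in the support of $\pi$, with
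$$I\preceq\sum_i\kappa_iZ_iZ_i^\top\preceq9I.$$
Taking traces gives $|\kappa|\le9$.

Let $\eta$ be the empirical distribution of $256d$ independent draws from $\lambda^*$, and let $G=\sum_i\eta_iZ_iR_i^\top$. By Lemma 2.2, $\mathbb EG=0$, and so $\mathbb E\|G\|_F^2\le d\rho^2/(256d)$. Fix an outcome with $\|G\|_F\le\rho/16$.

There are two cases for $L$ in (11).

* If $\|L\|_F\ge4\rho$, the triangle inequality gives $\big(\sum_i\kappa_i\|R_i-L^\top Z_i\|^2\big)^{1/2}\ge\|L\|_F-3\rho\ge\rho$.
* If $\|L\|_F<4\rho$, then $\sum_i\eta_i\|R_i-L^\top Z_i\|^2\ge\rho^2-2\|L\|_F\|G\|_F\ge\rho^2/2$.

Thus $\tau=\kappa+\eta$ has $\operatorname{tr}(J_\tau\Sigma)\ge\rho^2/2$, $|\tau|\le10$ and $\operatorname{rank}J_\tau\le260d$. It follows that $\Phi_2(\Sigma)\ge\rho^2/(20\sqrt{260d})$. ∎

## Appendix B. Worst-Case Lower Bound with Known Gaps

**Theorem 1.8** (restated). *For large $n$ and $n^6\le m\le e^{\sqrt n}$, some family of at most $m+1$ sets has, for every $\Delta>0$, an instance with $\mathsf{Low}(\mathcal C)=\Theta(\Delta^{-2})$ and $T_\delta(\mathcal C)=\Omega(\Delta^{-2}\ln m/\ln^{7/2}n)$.*

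Let $q=\lfloor n/(200\ln n)\rfloor$ and $k=\lfloor cq/\ln n\rfloor$, for a small constant $c>0$. Fix $H\in\{\pm1\}^{q\times n}$ with two properties:

* $\|H\|=O(\sqrt n)$;
* every submatrix $H_S$ formed by $k$ columns has least singular value at least $\sqrt q/2$.

A random sign matrix has both with high probability (Vershynin, 2012, Theorems 5.39 and 5.65). In this appendix, $W$ is the row space of $H$, and $J_\lambda,\Phi_1,\Phi_2$ are defined using this space.

**Lemma B.1.** *$\Phi_1(I)=O(\ln^2n)$ and $\Phi_2(I)=O(\ln^2n/\sqrt n)$.*

*Proof.* Given $\lambda\in\mathcal P$, let $S$ contain its $k$ largest coordinates. Then $\lambda_i\le1/k$ outside $S$. Given $x$, let $z$ be the least-norm solution of $H_S^\top z=x_S$. The vector $w=H^\top z\in W$ agrees with $x$ on $S$, and $\|w\|^2=O(n/q)\|x_S\|^2$. Hence
$$x^\top J_\lambda x\le\frac1k\|x-w\|^2\le\frac2k\Big(\|x\|^2+O(n/q)\|x_S\|^2\Big).$$
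Trace and Frobenius norm are monotone on positive semidefinite matrices. Therefore
$$\operatorname{tr}J_\lambda=O\Big(\frac nk+\frac nq\Big),\qquad\|J_\lambda\|_F=O\Big(\frac{\sqrt n}k+\frac n{q\sqrt k}\Big).$$
Substitute $n/q=\Theta(\ln n)$ and $k=\Theta(n/\ln^2n)$. ∎

The vector $H\mathbf 1_A$ takes at most $(2n+1)^q\le e^{n/100}$ values as $A$ ranges over subsets of $[n]$. Let $\mathcal F_0$ be a largest class of sets with a common value. Pick $O\in\mathcal F_0$, and put
$$\mathcal F_1=\{A\in\mathcal F_0:|A\triangle O|\ge n/4\}.$$
By Hoeffding's inequality, $2^{-n}|\mathcal F_1|\ge e^{-n/100}-e^{-n/8}\ge\frac12e^{-n/100}$.

Write $\chi_A=2\cdot\mathbf 1_A-\mathbf 1$. Call $g\in\mathbb R^n$ *good* if it satisfies three conditions:

* $\|g\|\le2\sqrt n$;
* the subset sums of $\chi_O+10g$ are distinct;
* $(\chi_A-\chi_O)^\top g\ge n/4$ for some $A\in\mathcal F_1$.

**Lemma B.2.** *A standard Gaussian vector is good with probability $1-e^{-\Omega(n)}$.*

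*Proof.* The first two conditions are standard. For the third, let $f(g)=\|g\|_1-\max_{A\in\mathcal F_1}\chi_A^\top g$. This function is nonnegative and $2\sqrt n$-Lipschitz. It vanishes when the positive coordinates of $g$ form a set in $\mathcal F_1$. Gaussian concentration gives
$$\tfrac12e^{-n/100}\le\Pr[f=0]\le\exp\big(-(\mathbb Ef)^2/(8n)\big),$$
so $\mathbb Ef\le0.29n$. Since $\mathbb E\|g\|_1=n\sqrt{2/\pi}$, the function $\max_{A\in\mathcal F_1}(\chi_A-\chi_O)^\top g$ has mean at least $n/2$. It is also $2\sqrt n$-Lipschitz, so it falls below $n/4$ with probability at most $e^{-n/128}$. ∎

Next we replace the Gaussian alternative by $m$ points, in a way that works against all algorithms at once. Let $\beta=(\ln m)/6$ and
$$\mathcal D=\{(b,B):\|b\|^2\le\beta,\ B\succeq0,\ \operatorname{tr}B\le\beta\}.$$

**Lemma B.3.** *There are good vectors $g_1,\dots,g_m$ such that, for all $(b,B)\in\mathcal D$,*
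$$\frac1m\sum_j\Lambda_{b,B}(g_j)\ge0.8\,\bar\Lambda_{b,B}.$$

*Proof.* Draw the $g_j$ independently from $N(0,I)$. Since $m\le e^{\sqrt n}$, all are good with probability tending to one.

Fix $(b,B)\in\mathcal D$, and let $X=\Lambda_{b,B}(g)$. Jensen's inequality gives $\mathbb EX\ge e^{-\beta/2}$. Also $\mathbb EX^2\le\mathbb Ee^{2b^\top g}\le e^{2\beta}$. An average of $m$ independent copies of a nonnegative variable $X$ falls below $\mathbb EX-u$ with probability at most $\exp(-mu^2/(2\mathbb EX^2))$ (Maurer, 2003). So our average is below $0.9\,\bar\Lambda_{b,B}$ with probability at most
$$\exp(-me^{-3\beta}/200)=\exp(-\sqrt m/200)\le\exp(-n^3/200).$$

Take a union bound over an $n^{-2}$-net of $\mathcal D$ in the Euclidean metric. Such a net has $\exp(O(n^2\ln n))$ points. For good $g$, the function $\ln\Lambda_{b,B}(g)$ is $O(n)$-Lipschitz on $\mathcal D$. By (8), so is $\ln\bar\Lambda_{b,B}$. Passing from the net to all of $\mathcal D$ therefore loses only a factor $1-O(1/n)$. ∎

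*Proof of Theorem 1.8.* For each $j$, choose $A_j\in\mathcal F_1$ witnessing that $g_j$ is good. Let
$$\mathcal F=\{O,A_1,\dots,A_m\},\qquad\mu=\Delta\chi_O.$$
All these sets have the same image under $H$, so $W\subseteq W(\mathcal F)$.

We have $\mathrm{gap}(A)=\Delta|O\triangle A|$. The allocation $\tau_i=4/(n\Delta^2)$ is feasible in (1). Conversely, Cauchy–Schwarz applied to any one nontrivial constraint gives $|\tau|\ge\Delta^{-2}$. Hence $\Delta^{-2}\le\mathsf{Low}(\mathcal C)\le4\Delta^{-2}$.

For $w\in W$, the profile $\mu+10\Delta g_j+w$ has a unique best set. That set is not $O$, because $A_j$ beats $O$ by at least $5\Delta\cdot n/4-\Delta n>0$.

Suppose a $\delta$-correct algorithm has expected cost at most $T_0$ on $\mu+W$. Truncate or pad it to $T=\lfloor10T_0\rfloor$ samples. After subtracting $\mu$ from the samples, we can apply Lemma 3.2 with $\Sigma=100\Delta^2I$. Assume for a contradiction that
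$$T\Phi_1(\Sigma)\le\beta/20\qquad\text{and}\qquad p^{3/2}T\Phi_2(\Sigma)\le1/20.\tag{12}$$

For large $s$, Lemma 3.2(a) gives $\operatorname{tr}B\le\beta/10$ on every transcript. By Markov's inequality, $\mathbb P_0[\|b\|^2>\beta]\le0.1$. Let $\mathcal E$ be the event that the algorithm outputs $O$ within $T$ samples and that $(b,B)\in\mathcal D$. Then $\mathbb P_0(\mathcal E)\ge0.7$, and Lemma 3.2(b) gives $\bar{\mathbb P}(\mathcal E)\ge0.6$. By Lemma B.3,
$$\frac1m\sum_j\mathbb P_{g_j}(\mathcal E)=\mathbb E_0\Big[\mathbf 1_{\mathcal E}\cdot\frac1m\sum_j\Lambda_{b,B}(g_j)\Big]\ge0.8\,\bar{\mathbb P}(\mathcal E)\ge0.48.$$
But $O$ is the wrong answer under every $\mathbb P_{g_j}$, so the left-hand side is at most $\delta<0.1$.

Thus one of the inequalities in (12) fails. By Lemma B.1,
$$T_0=\Omega\Big(\Delta^{-2}\min\Big\{\frac{\ln m}{\ln^2n},\ \frac{\sqrt n}{\ln^{7/2}n}\Big\}\Big).$$
Since $\ln m\le\sqrt n$, the theorem follows. ∎
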